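# Volume Limits of Polyhedral Input-Saturated Output-Admissible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the volume that a convex safe invariant set can gain from input saturation when the output constraints are relaxed by a factor $L$. The setting is a single-input discrete-time plant with invertible state matrix $A$, under a fixed stabilizing gain $K$ with $(A,K)$ observable. Suppose that the plant has a pole outside the unit circle, or has at least three integrators and otherwise stable poles. Then every convex safe invariant set containing the classical maximal output admissible set is proven to exceed it by at most a factor independent of $L$. If also $|\det A|\le1$, the fraction of the maximal input-saturated set that it can cover tends to zero. The determinant condition is sharp for generic loops, and three integrators cannot be replaced by two. Finally, at a given reference, the number of convex pieces that an invariant set needs to keep this fraction away from zero is $\Theta(L^{1/3})$ for the triple integrator, and $\Theta(\log L)$ for saddles with one stable pole and $|\det A|\le1$.

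## I. Introduction

The Maximal Output Admissible Set (MOAS) of a linear loop collects the initial conditions whose response never violates a constraint [1]. It underlies most reference governors [2]. When the actuator is weak relative to the output constraints, the MOAS is small, since it forbids the input from saturating.

Larger safe sets become available once saturation is treated as part of the dynamics [3], [4]. Polyhedral invariant sets for saturated loops were constructed in [5]–[7]. Gautam and Nicotra [8] added output constraints and references, and proposed an algorithm for a polyhedral Input-Saturated Output-Admissible Set (ISOAS). Their set lies between the MOAS and the generally non-convex maximal set of [4]. Their examples suggest that it improves substantially on the former and approximates the latter well, but neither ratio is bounded in [8].

The closest results on the shape of such sets concern regions of attraction in continuous time. This region is convex for planar anti-stable plants [9], whereas a non-convex third-order example was found numerically in [10]. For planar saddles, it can be bounded or unbounded [11]. For three or more integrators, it is never the whole space [12], [13], and enlarging its certified estimates remains an active topic [14]. To our knowledge, earlier work does not determine which plants allow a convex set to capture a fixed share of the safe states.

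This paper answers that question for generic loops and for integrator chains, in the limit of loose output constraints. Throughout, $A$ is invertible and $(A,K)$ is observable. An unstable pole, or three integrators with all other poles stable, confines every convex ISOAS to a bounded neighborhood of the equilibria. The maximal set, however, keeps growing whenever $|\det A|\le1$. As a result, a generic loop admits convex sets with non-vanishing coverage if and only if $A$ is Schur or $|\det A|>1$. These limits concern the sets themselves, so no change to the algorithm of [8] can avoid them. For two classes of plants, we also find the optimal order of the number of convex pieces that overcomes them.

Sections II and III fix the notation and state the problem. Section IV bounds the convex sets, Section V estimates the maximal set, and Section VI treats unions of convex sets. Section VII shows that the three examples of [8] fall into three different regimes.

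## II. Notation

The interior, closure, and Lebesgue measure of a set are denoted by $\mathrm{Int}$, $\mathrm{cl}$, and $\mathrm{vol}$. The closed ball of radius $R$ about the origin is $\mathbb B(R)$. A polytope is a bounded convex polyhedron. A pole is an eigenvalue of $A$. It is *stable* if its modulus is less than one and *unstable* if its modulus is greater than one.

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the fixed problem data. In particular, $c$ is independent of the scale $L$ and the reference $r$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Growth rates in $L$ are understood for large $L$.

## III. Problem Setting

Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R$, subject to
$$u_k\in\mathcal U=[\underline u,\overline u],\qquad y_k\in L\mathcal Y,\qquad L\ge1.$$
As in [8], $(A,B)$ is stabilizable, $(A,C)$ is observable, $B\neq0$, $\underline u<0<\overline u$, and $\mathcal Y$ is a polytope with $0\in\mathrm{Int}\,\mathcal Y$. The gain $K$ is fixed and makes $\hat A=A-BK$ Schur. Up to a rescaling of the state, increasing $L$ is the same as weakening the actuator.

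We make one further standing assumption: **$A$ is invertible and $(A,K)$ is observable.** The first part holds for every exactly sampled plant. The second excludes gains that ignore a stable mode, for which the MOAS itself grows with $L$. We set
$$\Delta=|\det A|,\qquad \hat\Delta=|\det\hat A|<1.$$

### A. Admissible Sets

Let $G_x\ne0$ and $G_u$ satisfy $(A-I)G_x+BG_u=0$, and let $G_y=CG_x+DG_u$. The admissible references form the compact interval $\mathcal R=\{r\mid G_ur\in\mathcal U,\ G_yr\in L\mathcal Y\}$. We fix $\epsilon\in(0,1)$ and restrict all sets to $r\in(1-\epsilon)\mathcal R$. The controller is
$$u_k=\sigma\big(G_ur-K(x_k-G_xr)\big),\tag{2}$$
where $\sigma$ is the projection onto $\mathcal U$.

The maximal set $\Omega_\infty$ consists of the pairs $(x,r)$ for which (1)–(2) satisfies $y_k\in L\mathcal Y$ for all $k$. The MOAS $\tilde{\mathcal O}_\infty$ consists of those pairs for which, in addition, the argument of $\sigma$ never leaves $\mathcal U$.

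### B. Error Coordinates

Given $e=x-G_xr$ and $w=G_ur$, the closed loop becomes
$$e_{k+1}=f_w(e_k)=Ae_k+Bv_k,\qquad v_k=\sigma_w(-Ke_k),\tag{3}$$
where $\sigma_w$ is the projection onto $\mathcal U_w=\mathcal U-w\supseteq\epsilon\,\mathcal U$. We write $f$ when $w$ is fixed. The non-saturated region is $\mathcal S=\{e\mid -Ke\in\mathcal U_w\}$. The cross-sections of $\tilde{\mathcal O}_\infty$ and $\Omega_\infty$ at $r$, in error coordinates, are $\mathcal O_r$ and $\Omega_r$. The set of initial errors with a bounded trajectory is $\mathcal X_w$.

**Lemma 1.** *There exist $c_1,c_2>0$, independent of $L$ and $r$, such that:*

1. *$\mathcal O_r$ is a polytope with $\lesssim1$ facets, and $\mathbb B(c_1)\subseteq\mathcal O_r\subseteq\mathbb B(c_2)$;*
2. *$\Omega_r\subseteq\mathcal X_w\cap\mathbb B(c_2L)$;*
3. *every trajectory contained in $\mathbb B(c_1L)$ starts in $\Omega_r$.*

*Proof.* We have $y=G_yr+Ce+Dv$, with $G_yr\in(1-\epsilon)L\mathcal Y$ and $|v|\le|Ke|$. This gives item 3. Since $(A,C)$ is observable, $e_k$ is a fixed linear function of $n$ consecutive values of $y-G_yr$ and $v$. This gives item 2.

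Since $\hat A$ is Schur and $\mathcal U_w\supseteq\epsilon\,\mathcal U$, a fixed small ball lies in $\mathcal O_r$. Since $(\hat A,K)$ is observable, the first $n$ input constraints confine $\mathcal O_r$ to a fixed large ball. A fixed power of $\hat A$ maps the large ball into the small one, so all later constraints are redundant. ∎

The map $f$ need not be injective. The next lemma describes its preimages.

**Lemma 2.** *The map $f$ is surjective. Moreover:*

1. *there exists $M$, independent of $w$, such that if $|Ke|>M$, then $e\notin\mathcal S$ and $e$ is the only preimage of $f(e)$;*
2. *if a convex set $\mathcal D$ is disjoint from $f(\mathcal S)$, then $f^{-1}(\mathcal D)=A^{-1}(\mathcal D-Bv)$ for an endpoint $v$ of $\mathcal U_w$.*

*Proof.* Let $\psi(s)=s+KA^{-1}B\sigma_w(-s)$. The preimages of $e'$ are the points $e=A^{-1}(e'-B\sigma_w(-s))$ with $\psi(s)=KA^{-1}e'$, and they satisfy $Ke=s$. The function $\psi$ is continuous, satisfies $|\psi(s)-s|\lesssim1$, and is a translation on each side of the interval $-\mathcal U_w$. This gives surjectivity and item 1.

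In item 2, the interval $KA^{-1}\mathcal D$ lies on one side of the interval $\psi(-\mathcal U_w)$. All the solutions $s$ therefore lie on the corresponding side of $-\mathcal U_w$. ∎

### C. Problem Statement

We call $\tilde\Omega$ a **convex ISOAS** if it is convex, forward invariant, and satisfies
$$\tilde{\mathcal O}_\infty\subseteq\tilde\Omega\subseteq\Omega_\infty.$$
This class contains the MOAS and every set that meets the specification in [8, Sec. III-C]. Taking suprema over the class, we study two quantities:

1. **Enlargement:** $\mathsf{enl}(L)=\sup\ \mathrm{vol}\,\tilde\Omega\,/\,\mathrm{vol}\,\tilde{\mathcal O}_\infty$;
2. **Coverage:** $\mathsf{cov}(L)=\sup\ \mathrm{vol}\,\tilde\Omega\,/\,\mathrm{vol}\,\Omega_\infty$.

A loop is called *generic* if $\hat A$ is invertible, no pole lies on the unit circle, and no quotient of two distinct stable poles is a root of unity. The following table summarizes Sections IV and V. Only its last row requires genericity.

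| Plant | $\mathsf{enl}(L)$ | $\mathsf{cov}(L)$ | Propositions |
|---|---|---|---|
| $A$ Schur | $\asymp L^n$ | $\to1$ | 5 |
| An unstable pole, $\Delta\le1$ | $\asymp1$ | $\to0$ | 1, 3 |
| Three or more poles at $1$, all others stable | $\asymp1$ | $\to0$ | 2, 3 |
| Generic, $\Delta>1$ | $\asymp1$ | $\asymp1$ | 4 |

### D. Solution Approach

All estimates are uniform in $r$, so Fubini's theorem allows us to work with cross-sections. We then proceed in two steps.

- **Exclude half-lines.** Arbitrarily large convex sets would produce an invariant set containing half-lines. Far along these, the input no longer reacts to small errors.
- **Balance volumes.** The map $f$ scales volume by $\Delta$ when saturated and by $\hat\Delta$ otherwise. This determines whether the preimages of the MOAS keep growing.

## IV. Convex Sets

We say that the convex ISOASs are *uniformly bounded* if one ball contains all their cross-sections, in error coordinates, for all $L$ and $r$. By Lemma 1, this implies $\mathsf{enl}(L)\asymp1$.

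The recession cone of a nonempty closed convex set $\mathcal P$ consists of the directions $d$ such that $\mathcal P+\tau d\subseteq\mathcal P$ for all $\tau\ge0$. Equivalently, it consists of the limits of $e^j/\tau_j$ with $e^j\in\mathcal P$ and $\tau_j\to\infty$ [15, Sec. 8].

**Lemma 3.** *Suppose that the convex ISOASs are not uniformly bounded. Then there exist $w_j\to w$ and a closed, convex, $f_w$-invariant set $\mathcal P\supseteq\mathbb B(c_1)$ with the following properties.*

1. *Every point of $\mathcal P$ is a limit of points $e^j\in\mathcal X_{w_j}$.*
2. *The recession cone $\mathcal C$ of $\mathcal P$ spans a nonzero $A$-invariant subspace $\mathcal V$.*
3. *With $\alpha_k=\|A^k|_{\mathcal V}\|>0$, there exist $d\in\mathcal C$ and $\delta>0$ such that*
$$|KA^kd|\ge\delta\,\alpha_k/(k+1)^2,\qquad\forall k\ge0.\tag{4}$$

*Proof.* Take cross-sections $\mathcal P_j$, with parameters $w_j$, and points $z^j\in\mathcal P_j$ with $\|z^j\|\to\infty$. Along a subsequence, $w_j\to w$ and $z^j/\|z^j\|\to d_0$. Let $\mathcal P$ be the set of limits of convergent sequences $e^j\in\mathcal P_j$. It is closed and convex, and it contains $\mathbb B(c_1)$ and $\tau d_0$ for all $\tau\ge0$. It is invariant because $f_w(e)$ is continuous in $(w,e)$. Item 1 follows from Lemma 1.

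If $d\in\mathcal C$, then $f_w(\tau d)/\tau\to Ad$, so $Ad\in\mathcal C$. Since $d_0\in\mathcal C$, this gives item 2.

Invertibility of $A$ gives $\alpha_k>0$. For $z\in\mathcal V$, observability gives
$$\|A^kz\|\lesssim\max_{0\le i<n}|KA^kA^iz|\lesssim\|KA^k|_{\mathcal V}\|\,\|z\|.$$
Thus, the functional $KA^k|_{\mathcal V}$ has norm $\gtrsim\alpha_k$. The points of the unit ball of $\mathcal V$ that violate (4) at time $k$ therefore have relative measure $\lesssim\delta/(k+1)^2$. The convex cone $\mathcal C$ occupies a positive fraction of this ball. For small $\delta$, a union bound over $k$ gives item 3. ∎

### A. Unstable Poles

Let $\lambda$ be an unstable pole with a possibly complex left eigenvector $\ell$. Stabilizability allows us to normalize $\ell B=1$, so that $\ell e_{k+1}=\lambda\ell e_k+v_k$. Whenever $\ell e_k$ stays bounded, it follows that
$$\ell e_0=-\sum_{k=0}^\infty\lambda^{-k-1}v_k.\tag{5}$$
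In other words, the future inputs determine the unstable coordinate.

**Proposition 1.** *If $A$ has an unstable pole, then the convex ISOASs are uniformly bounded.*

*Proof.* Otherwise, take $\mathcal P$ and $d$ from Lemma 3. By (5), $|\ell e|\lesssim1$ on every $\mathcal X_{w_j}$, and hence on $\mathcal P$. Therefore $\ell d=0$, and (5) holds for every trajectory in $\mathcal P$.

Fix $e\in\mathcal P$ and start the system from $e+\tau d$. For fixed $k$, the state is $\tau A^kd+O(1)$ as $\tau\to\infty$. Since $KA^kd\neq0$, the input $v_k$ eventually equals an endpoint $v_k^*$ of $\mathcal U_w$ that depends only on the sign of $KA^kd$. Dominated convergence in (5) gives
$$\ell e=\lim_{\tau\to\infty}\ell(e+\tau d)=-\sum_{k=0}^\infty\lambda^{-k-1}v_k^*.$$
Thus, $\ell$ is constant on $\mathcal P$, which contradicts $\mathbb B(c_1)\subseteq\mathcal P$. ∎

### B. Integrator Chains

Suppose now that $1$ is a pole of multiplicity $m\ge3$ and that all other poles are stable. Multiplying $(A-I)G_x+BG_u=0$ by a left eigenvector for the pole $1$ gives $G_u=0$, so $w=0$. By stabilizability, there are coordinates $e=(\zeta,\eta)$ in which
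$$\zeta_i^+=\zeta_i+\zeta_{i+1}\ \ (i<m),\qquad\zeta_m^+=\zeta_m+v,\qquad\eta^+=A_s\eta+B_sv,\tag{6}$$
with $A_s$ Schur. Write $Ke=\sum_ig_i\zeta_i+K_s\eta$. Letting $z\to1$ in $\det(zI-\hat A)=\det(zI-A)\,(1+K(zI-A)^{-1}B)$ gives $\det(I-\hat A)=g_1\det(I-A_s)$. Both determinants are positive, so $g_1>0$.

The natural size and scaling of the chain are
$$\rho(\zeta)=\max_i|\zeta_i|^{1/(m+1-i)},\qquad(\Lambda_R\zeta)_i=R^{-(m+1-i)}\zeta_i.$$
For $\zeta\ne0$, let $\langle\zeta\rangle=\Lambda_{\rho(\zeta)}\zeta$, so that $\rho(\langle\zeta\rangle)=1$. Let $\mathcal N\subset\mathbb R^m$ be the union of the nonnegative and nonpositive orthants. We call a vector $a\neq0$ *escaping* if $a\in\mathcal N$, or if $m=3$ and $a_1=0$.

At large scales, the loop behaves like a relay. A *relay solution* is a function $p$ on $[0,\infty)$, with $p^{(m-1)}$ Lipschitz, such that almost everywhere
$$p^{(m)}\in\mathcal U,\qquad p^{(m)}=\underline u\ \text{ where }p>0,\qquad p^{(m)}=\overline u\ \text{ where }p<0.$$
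Its state is $(p,p',\dots,p^{(m-1)})$. The relay approximation and its growing oscillations for $m\ge3$ are classical ideas [12], [13]. We prove the version needed here.

**Lemma 4.** *Every relay solution with an escaping initial state $a$ reaches a state in $\mathrm{Int}\,\mathcal N$ with $\rho>2$.*

*Proof.* Suppose that $a\ge0$. Then $p>0$ for small $t>0$. Up to its first positive zero $t_1$,
$$p(t)=\sum_{j<m}b_jt^j-bt^m,\qquad b_j=\frac{a_{j+1}}{j!}\ge0,\quad b=\frac{|\underline u|}{m!}.$$
Let $(j)_i=j(j-1)\cdots(j-i+1)$. Since $\sum_jb_jt_1^j=bt_1^m$, we have
$$t_1^i\,p^{(i)}(t_1)\le\big((m-1)_i-(m)_i\big)\,bt_1^m<0,\qquad1\le i<m.$$
Moreover, $b_{m-1}\le bt_1$ gives $|\underline u|t_1\ge ma_m$, so
$$p^{(m-1)}(t_1)=a_m-|\underline u|t_1\le-(m-1)a_m.$$
The case $a\le0$ is identical, with $\overline u$ in place of $|\underline u|$. The argument can therefore be repeated from $t_1$. The value of $|p^{(m-1)}|$ is nonzero at $t_1$ and at least doubles from each zero to the next. Just after each zero, the state is in $\mathrm{Int}\,\mathcal N$.

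It remains to treat $m=3$ and $a_1=0$. By the same symmetry, assume that the first nonzero entry of $a$ is positive. Up to its first positive zero, $p(t)=-bt(t-t_0)(t-t_1)$ with $t_0\le0<t_1$. Both $p'(t_1)$ and $p''(t_1)$ are negative, so the first case applies from $t_1$. ∎

**Lemma 5.** *No sequence $e^j=(\zeta^j,\eta^j)$ in $\mathrm{cl}\,\mathcal X_0$ satisfies*
$$R_j=\rho(\zeta^j)\to\infty,\qquad\log(1+\|\eta^j\|)=o(R_j),\qquad\langle\zeta^j\rangle\to a,\tag{7}$$
*with $a$ escaping.*

*Proof.* Choose $c_0$ so that the forced response of $\eta$ never exceeds $c_0-1$ in norm. Define the open sets
$$\mathcal E(R)=\{(\zeta,\eta)\mid\zeta\in\mathrm{Int}\,\mathcal N,\ \rho(\zeta)>R,\ \|\eta\|<c_0\}.$$

• **Scaling:** Take any sequence in $\mathbb R^n$ that satisfies (7) with $a$ escaping, and let $e^j_k$ be its trajectories. The points $\Lambda_{R_j}\zeta_k^j$, placed at times $k/R_j$, are the Euler approximation with step $1/R_j$ of a chain of integrators with inputs in $\mathcal U$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to $(p,\dots,p^{(m-1)})$, with initial state $a$ and $p^{(m)}\in\mathcal U$.

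For every $t>0$ and all large $j$, (7) gives $\|\eta_k^j\|<c_0$ whenever $k\ge tR_j$. Hence, $R_j^{-m}Ke_k^j$ converges to $g_1p$ locally uniformly on $(0,\infty)$. The input therefore saturates with the correct sign wherever $p\ne0$, and $p$ is a relay solution. By Lemma 4, the trajectory of $e^j$ visits $\mathcal E(2R_j)$ for infinitely many $j$.

• **Iteration:** There exists $R_0$ such that the trajectory of every $(\zeta,\eta)\in\mathcal E(R_0)$ visits $\mathcal E(2\rho(\zeta))$. Otherwise, counterexamples $e^j\in\mathcal E(j)$ would have a subsequence satisfying (7) with $a\in\mathcal N$, contradicting the previous step. By induction, all trajectories from $\mathcal E(R_0)$ are unbounded.

Being open, $\mathcal E(R_0)$ is disjoint from the invariant set $\mathrm{cl}\,\mathcal X_0$. The scaling step then rules out (7) in $\mathrm{cl}\,\mathcal X_0$. ∎

Convexity enters because straight lines become coordinate axes under the normalization $\langle\cdot\rangle$. Let $\mathbf 1_i$ be the $i$-th unit vector, which belongs to $\mathcal N$. For any $\zeta$ and any $a\ne0$, comparing the exponents in $\rho$ gives
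$$\lim_{\tau\to\infty}\langle\zeta+\tau a\rangle=\pm\mathbf 1_{i},\qquad\lim_{\theta\downarrow0}\langle\theta a\rangle=\pm\mathbf 1_{i'},\tag{8}$$
where $i$ and $i'$ index the last and the first nonzero entry of $a$, respectively.

**Proposition 2.** *Suppose that $1$ is a pole of multiplicity $m\ge3$ and that all other poles are stable. Then $\mathrm{cl}\,\mathcal X_0$ contains no half-line whose direction has a nonzero $\zeta$-component, and the convex ISOASs are uniformly bounded.*

*Proof.* Along such a half-line, $\rho$ grows at least like $\tau^{1/m}$, whereas $\log(1+\|\eta\|)=O(\log\tau)$. The first limit in (8) then contradicts Lemma 5.

Suppose that the convex ISOASs are not uniformly bounded. Take $\mathcal P\subseteq\mathrm{cl}\,\mathcal X_0$ and $d$ from Lemma 3. By the first part, $\mathcal V\subseteq\{\zeta=0\}$. Thus, $A|_{\mathcal V}$ is Schur and $\alpha_t\lesssim\alpha_k$ for $k\le t$.

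For a large integer $t$, set $\tau=t^{m+3}/\alpha_t$. Fix $e\in\mathbb B(c_1)$ whose only nonzero entry is $\zeta_m$, and consider the trajectories from $\tau d$ and $e+\tau d$. At each time $k\le t$, both states equal $\tau A^kd+O(t^m)$, while (4) gives $\tau|KA^kd|\gtrsim\delta t^{m+1}$. The two trajectories therefore receive the same saturated inputs, and they differ by $A^te$ at time $t$. The first entry of $A^te$ has order $t^{m-1}$. Hence, one of the two final states $(\zeta^t,\eta^t)\in\mathcal P$ satisfies
$$\rho(\zeta^t)\gtrsim t^{(m-1)/m},\qquad\|\eta^t\|=O(t^{m+3}).$$

Along a subsequence, $\langle\zeta^t\rangle\to a$. For fixed $\theta\in(0,1)$, convexity gives $\theta(\zeta^t,\eta^t)\in\mathcal P$. Moreover, $\langle\theta\zeta^t\rangle\to\langle\theta a\rangle$ and $\rho(\theta\zeta^t)\ge\theta\rho(\zeta^t)$. Now let $\theta=\theta_t$ tend to zero sufficiently slowly, with $\theta_t\ge1/\log t$. By the second limit in (8), the points $\theta_t(\zeta^t,\eta^t)$ satisfy (7) with a limit in $\mathcal N$. This contradicts Lemma 5. ∎

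## V. Maximal Sets

### A. Unbounded Volume

Let $\mathcal W_k=f^{-k}(\mathcal O_r)$. These sets are nested and invariant, and all their trajectories converge to the origin. Solving (3) backwards and applying Lemma 1 gives a constant $c_3>0$ such that
$$\sum_{j=0}^k\|A^{-j}\|\le c_3L\quad\Longrightarrow\quad\mathcal W_k\subseteq\Omega_r.\tag{9}$$
Their volume is controlled by a discrete form of the classical divergence argument of Liouville and Bendixson. Since $f$ is surjective, $f(\mathcal W_{k+1})=\mathcal W_k$, and therefore
$$\mathrm{vol}\,\mathcal W_k\le\Delta\,\mathrm{vol}(\mathcal W_{k+1}\setminus\mathcal S)+\hat\Delta\,\mathrm{vol}(\mathcal W_{k+1}\cap\mathcal S).\tag{10}$$

**Proposition 3.** *Let $\Delta\le1$ and let $\mu$ be the smallest modulus of a pole. Then:*

1. *$\mathrm{vol}\,\Omega_r\gtrsim\log L$;*
2. *if all poles equal $1$, then $\mathrm{vol}\,\Omega_r\gtrsim L^{1/n}$;*
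3. *if $\Delta<1$, then $\mathrm{vol}\,\Omega_r\ge L^{\beta-o(1)}$, where $\beta=\log\max(\Delta,\hat\Delta)/\log\mu>0$.*

*Under the hypothesis of Proposition 1 or 2, $\mathsf{cov}(L)$ is at most a constant times the reciprocal of each applicable bound. In particular, $\mathsf{cov}(L)\to0$.*

*Proof.* Since $\mathcal O_r\subseteq\mathcal W_{k+1}\cap\mathcal S$, (10) gives
$$\mathrm{vol}\,\mathcal W_{k+1}\ge\mathrm{vol}\,\mathcal W_k+(1-\hat\Delta)\,\mathrm{vol}\,\mathcal O_r.\tag{11}$$
Thus, $\mathrm{vol}\,\mathcal W_k\gtrsim k$. Condition (9) always allows $k\asymp\log L$. If all poles equal $1$, then $\|A^{-j}\|\lesssim(1+j)^{n-1}$, so it allows $k\asymp L^{1/n}$.

If $\Delta<1$, then $\mu<1$, and (10) gives $\mathrm{vol}\,\mathcal W_k\gtrsim\max(\Delta,\hat\Delta)^{-k}$. In this case, (9) allows $k=(1-o(1))\log L/\log(1/\mu)$.

The last statement holds because the cross-sections of every convex ISOAS then have volume $\lesssim1$. ∎

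**Remark 1.** An exactly sampled plant satisfies $\Delta\le1$ whenever its continuous-time state matrix has nonpositive trace. This includes linear mechanical systems with nonnegative damping, such as the linearized inverted pendulum.

**Remark 2.** With an unstable pole, (5) and Lemma 1 give $\mathsf{cov}(L)\gtrsim L^{-(n-1)}$. For $n\ge2$, this exponent cannot be improved. Take a controllable plant with one pole just above $1$ and $n-1$ poles near $1/2$, together with a deadbeat gain. Then $\beta$ is arbitrarily close to $n-1$.

### B. Bounded Volume

Suppose that no pole lies on the unit circle. Split $e=(\xi,\eta)$ and $A=\mathrm{diag}(A_u,A_s)$ into unstable and stable parts, and let $K_s$ be the part of $K$ acting on $\eta$. As in (5), $\|\xi\|\lesssim1$ on $\mathcal X_w$. Every trajectory in $\mathcal X_w$ therefore satisfies
$$|Ke_k-K_sA_s^k\eta_0|\lesssim1.\tag{12}$$

To show that large states are almost always saturated, we use a theorem of Schmidt [16]. For every $n$ there exists $Z$ with the following property: if a complex linear recurrence sequence of order at most $n$ is not identically zero, and no quotient of two of its distinct characteristic roots is a root of unity, then it has at most $Z$ zeros.

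**Proposition 4.** *If the loop is generic and $\Delta>1$, then $\mathrm{vol}\,\mathcal X_w\lesssim1$. Consequently, $\mathsf{enl}(L)\asymp\mathsf{cov}(L)\asymp1$.*

*Proof.* Without stable poles, $\mathcal X_w$ is bounded. Otherwise, choose an integer $W>Z$ such that $\Delta^{W-Z}\hat\Delta^Z\ge2\cdot3^Z$.

For $\|\eta\|=1$, observability implies that the sequence $K_sA_s^k\eta$ is not identically zero. The $(Z+1)$-th smallest of the values $|K_sA_s^k\eta|$, $0\le k<W$, is therefore positive. By compactness, it is bounded away from zero. Call a state *critical* if $|Ke|\le M$. By (12), there exists $R$ such that every trajectory in $\mathcal X_w$ with $\|\eta_0\|>R$ has at most $Z$ critical states among $e_0,\dots,e_{W-1}$. Enlarge $R$ so that every trajectory eventually stays in $\|\eta\|\le R$.

Let $\mathcal X^i$ consist of the points of $\mathcal X_w$ for which $i$ is the first index with $\|\eta_{iW}\|\le R$. The piecewise-affine map $f^W$ sends $\mathcal X^{i+1}$ into $\mathcal X^i$, with Jacobian at least $\Delta^{W-Z}\hat\Delta^Z$ in absolute value.

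This map is at most $3^Z$-to-one on $\mathcal X^{i+1}$. Indeed, each of the three affine branches of $f$ is injective. By Lemma 2, a backward step offers a choice only if all the candidates are critical, which happens at most $Z$ times along each relevant trajectory.

It follows that $\mathrm{vol}\,\mathcal X^{i+1}\le\frac12\mathrm{vol}\,\mathcal X^i$. Since $\mathcal X^0$ is bounded, summing over $i$ gives $\mathrm{vol}\,\mathcal X_w\lesssim1$. Lemma 1 completes the proof. ∎

### C. Stable Plants

**Proposition 5.** *If $A$ is Schur, then $\mathsf{enl}(L)\asymp L^n$ and $\mathsf{cov}(L)\to1$.*

*Proof.* For $\lambda\le1$ larger than the spectral radius of $A$, let
$$\mathcal T_\lambda=\{x\mid CA^kx\in\lambda^{k+1}\mathcal Y,\ \forall k\ge0\}.$$
This is a compact convex neighborhood of the origin, and $A\mathcal T_\lambda\subseteq\lambda\mathcal T_\lambda$. Since $G_u\ne0$, the set $\tilde{\mathcal O}_\infty$ is bounded independently of $L$. For fixed $\lambda<1$ and large $L$, we have $B\mathcal U\subseteq(1-\lambda)L\mathcal T_\lambda$ and $D\mathcal U\subseteq(1-\lambda)L\mathcal Y$. Thus, $L\mathcal T_\lambda\times(1-\epsilon)\mathcal R$ is a convex ISOAS.

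Conversely, the forced response is bounded, so $\Omega_\infty\subseteq(L+c)\mathcal T_1\times(1-\epsilon)\mathcal R$ for some constant $c$. As $\lambda\uparrow1$, the sets $\mathcal T_\lambda$ increase and cover $\mathrm{Int}\,\mathcal T_1$. Both claims follow. ∎

Together, Propositions 1, 3, 4, and 5 show that **a generic loop has coverage bounded away from zero if and only if $A$ is Schur or $|\det A|>1$.**

## VI. Unions of Convex Sets

The set in [8] is assembled from three polyhedra, one per saturation region. It is natural to ask whether coverage can be restored by allowing a non-convex union, possibly with more pieces. We answer this for two classes of plants, each with an associated scale $T$.

- **Saddle:** $n\ge2$, one simple pole has modulus $\mu<1$, all other poles are unstable, and $\Delta\le1$. We set $T=\log L$ and $\gamma=\log\Delta/\log\mu\in[0,1)$.
- **Triple Integrator:** $n=3$ and all poles equal $1$. We set $T=L^{1/3}$.

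Let $V=L^\gamma$ if $\Delta<1$, and $V=T$ if $\Delta=1$.

**Proposition 6.** *For both classes and every $r\in(1-\epsilon)\mathcal R$:*

1. *$\mathrm{vol}\,\Omega_r\asymp V$, and hence $\mathsf{cov}(L)\asymp1/V$;*
2. *every forward invariant subset of $\Omega_r$ that is a union of $N$ convex sets has volume $\lesssim NV/T$;*
3. *some forward invariant union of $\lesssim T$ polytopes lies between $\mathcal O_r$ and $\Omega_r$ and has volume $\gtrsim V$.*

*Proof.* We first prove the upper bounds for each class. Along the way, we show that the trajectories starting in $\mathcal X_w\cap\mathcal S$ stay in a fixed box $\mathcal K$. A common construction then gives item 3 and the lower bound in item 1.

• **Saddle:** Use the coordinates $(\xi,\eta)$ of Section V-B. Here, $\eta$ is scalar and $K_s\neq0$. Choose $R$ at least twice the bound on the forced response of $\eta$, so that $\{|\eta|\le R\}$ is invariant. Enlarge $R$ so that, on $\mathcal X_w\cap\{|\eta|>R\}$, we have $|Ke|>M$ and the input is determined by the sign of $\eta$. This yields the box $\mathcal K$.

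On $\mathcal X_w$, the number $\kappa$ of steps needed to reach $|\eta|\le R$ depends only on $\eta$, and $\mu^{-\kappa}\asymp1+|\eta|$. For fixed $\eta$, the map $f^\kappa$ acts on $\xi$ as $A_u^\kappa$ plus a translation, and its image lies in a fixed ball. Since $|\det A_u|=\mu^{\gamma-1}$, we obtain
$$\mathrm{vol}_{n-1}\{\xi\mid(\xi,\eta)\in\mathcal X_w\}\lesssim(1+|\eta|)^{\gamma-1}.\tag{13}$$
Integrating over $|\eta|\lesssim L$ gives $\mathrm{vol}\,\Omega_r\lesssim V$.

Let $\mathcal Q\subseteq\Omega_r$ be convex and nonempty, let $h=\sup_{\mathcal Q}|\eta|$, and pick a point of $\mathcal Q$ with $|\eta|\ge3h/4$. Averaging this point with a fiber of $\mathcal Q$ at $|\eta|\le h/2$ produces a half-size copy of that fiber at $|\eta|\ge h/8$. By (13), every fiber of $\mathcal Q$ therefore has volume $\lesssim(1+h)^{\gamma-1}$. Since $\Delta^\kappa\asymp(1+|\eta|)^{-\gamma}$,
$$\int_{\mathcal Q}\Delta^{\kappa}\lesssim(1+h)^{\gamma-1}\int_{-h}^h(1+|\eta|)^{-\gamma}\,d\eta\lesssim1.\tag{14}$$
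If $\Delta=1$, this proves item 2.

If $\Delta<1$, let $\mathcal P$ be the invariant union and let $q_k=\Delta^k\,\mathrm{vol}(\mathcal P\cap\{\kappa=k\})$. By Lemma 2, $f$ maps $\mathcal P\cap\{\kappa=k+1\}$ injectively into $\mathcal P\cap\{\kappa=k\}$, scaling volume by $\Delta$. Thus, $q_{k+1}\le q_k$. By (14), $\sum_kq_k\lesssim N$, so $q_k\lesssim N/(k+1)$. Only indices with $\mu^{-k}\lesssim L$ occur, which gives
$$\mathrm{vol}\,\mathcal P\lesssim N\sum_{k:\ \mu^{-k}\lesssim L}\frac{\Delta^{-k}}{k+1}\lesssim\frac{NL^\gamma}{\log L}.$$

• **Triple Integrator:** Use the coordinates (6). Let $\mathcal H$ be the set of $e\in\mathcal X_0$ for which the segment from $e$ to $f(e)$ meets $\mathcal S$. It contains $\mathcal X_0\cap\mathcal S$. On $\mathcal H$, we have $|Ke|\lesssim1+\|f(e)-e\|$, and hence $|\zeta_1|\lesssim1+|\zeta_2|+|\zeta_3|$. An unbounded sequence in $\mathcal H$ would thus have a subsequence satisfying (7) with $a_1=0$. By Lemma 5, $\mathcal H$ is bounded.

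Until a trajectory in $\mathcal X_0$ reaches $\mathcal H$, its input is a fixed endpoint $v$ of $\mathcal U$, and $Ke_k$ has the opposite sign to $v$. Under this input,
$$Ke_k=g_1vk^3/6+O\big((1+\|e_0\|)k^2\big),\qquad k\ge1.$$
The trajectory must therefore reach $\mathcal H$ within $\lesssim1+\|e_0\|$ steps. In particular, the return times to $\mathcal H$ are bounded, which yields the box $\mathcal K$.

The points that first reach $\mathcal H$ at time $k$ lie in two volume-preserving affine images of $\mathcal H$. Solving (6) backwards shows that they satisfy $|\zeta_1|=|v|k^3/6+O(k^2)$. Only $k\lesssim L^{1/3}$ can occur in $\Omega_r$, so $\mathrm{vol}\,\Omega_r\lesssim V$.

Let $\mathcal Q\subseteq\mathcal X_0$ be convex and nonempty. Until its images meet $\mathcal H$, they avoid $\mathcal S$, so $f$ acts on each of them as a single volume-preserving affine map. Hence, some image of $\mathcal Q$ is convex, has the same volume, and meets $\mathcal H$. The convex subsets of $\mathcal X_0$ that meet $\mathcal H$ lie in a fixed ball, since otherwise $\mathrm{cl}\,\mathcal X_0$ would contain a half-line, contrary to Proposition 2. Thus, $\mathrm{vol}\,\mathcal Q\lesssim1$, which proves item 2.

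• **Construction:** By (11), there is a fixed $k_0$ such that $\mathrm{vol}(\mathcal W_{k_0}\setminus\mathcal K)\ge1$. The sets $\mathcal W_0,\dots,\mathcal W_{k_0}$ and $\mathcal K$ are unions of $\lesssim1$ polytopes, described by $\lesssim1$ hyperplanes in total. Some open cell of this hyperplane arrangement lies in $\mathcal W_{k_0}\setminus\mathcal K$ and has volume $\gtrsim1$. Take a polytope $\mathcal D$ of comparable volume inside this cell. All points of $\mathcal D$ first enter $\mathcal O_r$ at the same time, so the sets $\mathcal D_j=f^{-j}(\mathcal D)$ are pairwise disjoint.

No $\mathcal D_j$ meets $f(\mathcal S)$, because this would give a bounded trajectory that starts in $\mathcal S$ and leaves $\mathcal K$. By Lemma 2 and induction, $\mathcal D_j$ is a polytope of volume $\Delta^{-j}\,\mathrm{vol}\,\mathcal D$. The set
$$\mathcal W_{k_0}\cup\mathcal D_1\cup\dots\cup\mathcal D_k\subseteq\mathcal W_{k_0+k}$$
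is invariant and contains $\mathcal O_r$. By (9), it lies in $\Omega_r$ for some $k$ with $\mu^{-k}\asymp L$ in the saddle case, and with $k^3\asymp L$ for the triple integrator. In both cases, it has $\lesssim T$ pieces and volume $\gtrsim\sum_{j\le k}\Delta^{-j}\asymp V$. ∎

**Remark 3.** For the triple integrator, item 2 does not use invariance. Every convex set of safe initial states has volume $\lesssim1$, so the same limit applies to governors based on non-invariant safe sets.

## VII. Examples

This section revisits the three examples of [8, Sec. VI], with their output constraints scaled by $L$. The first two use an LQR gain with unit weights. Let $\chi$ and $\hat\chi$ be the characteristic polynomials of $A$ and $\hat A$, and let $\nu(z)=\mathrm{adj}(zI-A)B$. The return difference identity [17] states that, for some $c>0$,
$$c\,\hat\chi(z)\hat\chi(1/z)=\chi(z)\chi(1/z)+\nu(1/z)^\top\nu(z).\tag{15}$$
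We write $\omega=(z-1)(1/z-1)$. In both examples, $\nu(1/z)^\top\nu(z)=10^{-4}+10^{-2}\omega$.

### A. Double Integrator

The first example has $A=\begin{bmatrix}1&0.1\\0&1\end{bmatrix}$, $B=\begin{bmatrix}0\\0.1\end{bmatrix}$, and symmetric input limits. We show that $\mathsf{enl}(L)\asymp L^{3/2}$ and $\mathsf{cov}(L)\asymp1$. The condition $m\ge3$ in Proposition 2 is therefore sharp.

After rescaling, the plant has the form (6) with $m=2$ and $\mathcal U=[-1,1]$. Then $\hat\chi=(z-1)^2+g_2(z-1)+g_1$, with $g_1,g_2>0$ by stability, and
$$\hat\chi(z)\hat\chi(1/z)=(1-g_2+g_1)\,\omega^2+\big(g_2(g_2-g_1)-2g_1\big)\,\omega+g_1^2.$$
By (15), all three coefficients are positive, so $g_2>g_2(g_2-g_1)>2g_1$. We only need $g_2>\frac32g_1$, which is the global stability condition found in [18].

Let $\phi$ be the piecewise-linear interpolant of $s^2/2$ at the integers. It satisfies $\phi(s)-\phi(s-1)=s-\frac12$ for all real $s$. Define $p=\zeta_1+\zeta_2/2$ and $J_\pm=\pm p+\phi(\zeta_2)$. One step of the dynamics gives
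$$J_+^+-J_+=\int_{-1}^v\Big(\tfrac12+\phi'(\zeta_2+s)\Big)ds,\qquad J_-^+-J_-=\int_v^1\Big(\tfrac12-\phi'(\zeta_2+s)\Big)ds.$$
Suppose that $J_+$ increases. Then $v>-1$ and $\zeta_2+v>0$, so $J_-$ does not increase. Moreover, $v>-1$ implies $Ke<1$, and therefore
$$p^+<\frac1{g_1}+\frac12-\Big(\frac{g_2}{g_1}-\frac32\Big)\zeta_2.$$
If $p^+\le0$, then $J_+^+\le J_-^+\le J_-$. If $p^+>0$, this inequality and $\zeta_2>-1$ bound both $\zeta_2$ and $p^+$, so $J_+^+\lesssim1$.

By symmetry, the polygon $\{|p|+\phi(\zeta_2)\le h\}$ is invariant for all large $h$. Its radius is $\asymp h$ and its area is $\asymp h^{3/2}$. Taking $h$ to be a small multiple of $L$, and using the same polygon for all $r$, gives a polyhedral ISOAS by Lemma 1.

Conversely, $\zeta_1$ moves by at least $\zeta_2^2/2$ before the velocity changes sign. Hence, $|\zeta_2|\lesssim\sqrt L$ on $\Omega_r$, and $\mathrm{vol}\,\Omega_r\lesssim L^{3/2}$.

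### B. Saddle

The second example has $A=\begin{bmatrix}1&0.1\\0.1&1\end{bmatrix}$ and the same $B$. Its poles are $0.9$ and $1.1$, so $\Delta=0.99$. An unobservable mode of $(A,K)$ would be a common root of $\chi$ and $\hat\chi$, which can only be $0.9$. At that point, the right-hand side of (15) equals $-10^{-4}/9\ne0$. Thus, $(A,K)$ is observable.

Propositions 1 and 6 give
$$\mathsf{enl}(L)\asymp1,\qquad\mathsf{cov}(L)\asymp L^{-\gamma},\qquad\gamma=\frac{\log0.99}{\log0.9}\approx0.095.$$
The decay is slow here because $\Delta$ is close to one. For poles at $0.5$ and $1.1$, the exponent is approximately $0.86$.

### C. Anti-Stable Plant

The third example has both poles at $1.1$. Since there are no stable poles, $\mathcal X_w$ is bounded, and $\mathsf{enl}(L)\asymp\mathsf{cov}(L)\asymp1$. This is the example on which [8] compares its polyhedron with $\Omega_\infty$. It belongs to the regime in which even the MOAS retains a fixed fraction of the maximal set.

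## VIII. Conclusion

This paper bounded the volume of convex input-saturated output-admissible sets for single-input loops with $A$ invertible and $(A,K)$ observable. With an unstable pole, or with three or more integrators and otherwise stable poles, these sets improve on the MOAS by a bounded factor only. If also $|\det A|\le1$, they cover a vanishing fraction of the maximal set as the output constraints are relaxed. For the triple integrator and the saddles of Section VI, restoring coverage at a given reference takes $\Theta(L^{1/3})$ and $\Theta(\log L)$ convex pieces, respectively. The constants in Propositions 1 and 2 come from compactness arguments and are not explicit. Plants with undamped oscillatory modes and no unstable pole are not covered by these two propositions.
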